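# THE NUMBER OF SURROGATE LEAST SQUARES FITS NEEDED FOR FUNCTIONAL QUANTILE REGRESSION WITH HETEROGENEOUS ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Surrogate least squares computes a functional linear quantile regression by repeatedly regressing a transformed response on the predictor. We ask how many such fits are needed when the errors depend on the predictor. We work at the population level, allow all deterministic procedures and all response transformations, and do not charge for computations involving boundedly many linear functionals of the predictor. For a Gaussian predictor of infinite rank, and a conditional error density that is bounded, Lipschitz and bounded below at zero, the optimal number of fits for accuracy $\varepsilon$ is asymptotic to $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. One fit suffices if the errors are also independent of the predictor. A simple algorithm without tuning parameters is asymptotically within a factor of two of the optimum, and we analyze its sample version for Gaussian predictors measured without error. For a Gaussian predictor and an arbitrary integrable response, the number of fits for relative excess risk $\varepsilon$ lies between orders $\log(1/\varepsilon)$ and $\log^4(1/\varepsilon)$. It becomes polynomial when the predictor is an unknown mixture of two Gaussian processes.

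**Key words and phrases:** Functional data analysis, Heterogeneous errors, Oracle complexity, Quantile regression, Superlinear convergence, Surrogate response.

## 1. Introduction

Quantile regression on a functional predictor describes features of a response that its conditional mean misses (Cardot et al., 2005; Kato, 2012). Mean regression, however, has explicit solutions and a much larger set of tools (Yao et al., 2005). It is therefore useful to reduce the first problem to the second. Zhou, Lai and Kong (2025) proposed such a reduction for a class of operator models that includes

$$Q_{Y|X}(t;\tau)=\alpha_\tau(t)+\int_{\mathcal S}\beta_\tau(s,t)X(s)\,ds. \tag{1.1}$$

Following Chen et al. (2020), they form a surrogate response from the current fit and the signs of its residuals, regress it on $X$ by least squares, and repeat.

If the errors are independent of $X$, the Hessian of the quantile risk is a multiple of the covariance operator, and each fit acts as a Newton step. In the bounds of Zhou, Lai and Kong, an initial error $a_n$ becomes $a_n^{k+1}$ after $k$ fits. They identify heterogeneous errors as the main limitation of their transformation and leave that case open. This suggests a question about the reduction itself. *Can a better transformation remove the limitation, and how many least squares fits does a quantile regression require?*

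Existing methods give partial answers. Wang and Shen (2024) handle heterogeneity by reweighting the covariates, so a new covariance must be inverted at each step. Heng et al. (2025) turn smoothed quantile regression into unweighted fits with shifted responses. Shen et al. (2023) prove geometric convergence of subgradient descent for Gaussian designs, under conditions on the error density. For general designs with $n$ observations, Ene and Vladu (2019) solve $\ell_1$ regression with $O(n^{1/3}\varepsilon^{-2/3}\log(1/\varepsilon)+\varepsilon^{-2}\log n)$ weighted fits. We know of no dimension-free superlinear rate for unweighted fits under heterogeneous errors, and of no lower bound that covers all transformations.

There are three difficulties. (a) Under heterogeneity, the Hessian is an unknown operator on an infinite-dimensional space. (b) A transformed response can reveal much more than a gradient, so the lower bounds of convex optimization do not apply. (c) Without conditions on the errors, the risk need not be smooth or strongly convex.

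We obtain three main results.

- First, for a Gaussian predictor of infinite rank and regular heterogeneous errors (Condition 1), the best worst-case error after $k$ population fits lies between $(c/k)^k$ and $(C\log k/k)^k$. This determines the number of fits, including its leading constant. In the worst case, a fixed number of fits improves an initial value by only a constant factor, whatever transformations are used.
- Second, for such errors, sign surrogates with a low-dimensional refit attain the rate $(C/k)^{k/2}$ under a fourth-moment condition on $X$. With $n$ Gaussian predictors measured without error, $(1+o(1))\log n/\log\log n$ fits reach the usual statistical error.
- Third, for an arbitrary integrable response, polylogarithmically many population fits suffice if the predictor has light tails and bounded marginal densities (Condition 3). Light tails alone are not enough.

Several ideas come from earlier work. The rate $(C/k)^{k/2}$ is that of conjugate gradients for Hilbert–Schmidt perturbations of the identity (Winther, 1980). Algorithm 1 is related to partial quantile regression (Dodge and Whittaker, 2009; Yu et al., 2016). The lower bounds use the resisting oracle of Nemirovski and Yudin (1983) and, in one case, the tridiagonal example of Nesterov (2004). Our hard models reveal one direction at a time, like the staircase functions of Abbe et al. (2022). Algorithm 3 adapts the perceptron improvement step of Blum et al. (1998) and Dunagan and Vempala (2008). Cohen et al. (2016) treated a badly conditioned direction separately when computing the geometric median.

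Section 2 defines the problem and states the bounds on the number of fits. Section 3 gives the algorithms, and Section 4 lists what remains open. All proofs are in the Supplementary Material that follows.

## 2. Methodology

### 2.1 Functional linear quantile regression model

Model (1.1) separates over $t$, so we fix $t$ and write $Y=Y(t)$. Throughout, $E|Y|<\infty$, $\tau\in(0,1)$ and $\tau_0=\min(\tau,1-\tau)$. The predictor has the Karhunen–Loève expansion $X=\mu_X+\sum_m\lambda_m^{1/2}\xi_m\phi_m$, with standardized scores $\xi_m$. It has infinite rank if infinitely many $\lambda_m$ are positive.

For random variables, write $\langle U,V\rangle=E(UV)$ and $\|U\|^2=EU^2$. Let $\mathcal H$ be the closed linear span of the scores. We call its elements *indices* and identify them with their coefficient sequences in $\ell^2$. The possible fitted values form the space $\mathcal Q=\mathrm{span}(1)\oplus\mathcal H$. The quantile risk is

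$$R(q)=E\rho_\tau(Y-q),\qquad \rho_\tau(x)=(\tau-\tfrac12)x+\tfrac12|x|,\qquad R^*=\inf_{q\in\mathcal Q}R(q).$$

The centered fitted value from the functional least squares regression of a variable $s$ on $X$ is its projection on $\mathcal H$,

$$\Pi s=\sum_mE(s\xi_m)\xi_m. \tag{2.1}$$

### 2.2 Surrogate procedures

A *$k$-fit procedure* is a deterministic rule that knows $\tau$ and the mean and covariance of $X$. It keeps a list of indices, which is initially empty, and may take the following steps in any order.

1. It may use the exact joint law of $Y$ and the listed indices.
2. It may add an index of its own choice to the list, at most $B$ times. The finite number $B$ is arbitrary but fixed in advance.
3. It may choose any square-integrable function $s$ of $Y$ and the listed indices, receive $\Pi s$, and add it to the list. This step is a *fit*, and it is allowed at most $k$ times.

The procedure ends by returning some $\hat q\in\mathcal Q$. Thus we count only the operations that involve the whole predictor.

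Our lower bounds remain true if any number of surrogates are fitted in parallel in step 3. By taking $Y(t)$ constant in $t$, they also cover the regression of an entire surrogate trajectory, as in Zhou, Lai and Kong (2025). Our algorithms do not use step 2.

### 2.3 Theoretical guarantees

Fix $C_0\ge2$. Each theorem specifies which of the following conditions it uses.

**Condition 1.** There is a $q^*\in\mathcal Q$ with $\|q^*\|\le1$ such that, given $X$, the error $Y-q^*$ has a distribution function $F(\cdot|X)$ and a density $f(\cdot|X)$ satisfying

$$F(0|X)=\tau,\quad f(0|X)\ge C_0^{-1},\quad f(x|X)\le C_0,\quad |f(x|X)-f(x'|X)|\le C_0|x-x'|.$$

**Condition 2.** For all orthonormal $u_1,\dots,u_m\in\mathcal H$ and real $a_{il}$, $\mathrm{Var}(\sum_{i,l}a_{il}u_iu_l)\le C_0\sum_{i,l}a_{il}^2$.

**Condition 3.** For some $\alpha>0$, every index $u$ of unit norm satisfies $P(|u|>x)\le2\exp\{-(x/C_0)^\alpha\}$ for $x>0$. All orthonormal $u_1,\dots,u_m\in\mathcal H$ have a joint density bounded by $C_0^m$.

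Positive constants $c$ and $C$ depend only on $\tau$, $C_0$ and $\alpha$, and may change from line to line.

**Remark 2.1.** Condition 1 is the heterogeneous form of the density condition in Zhou, Lai and Kong (2025). Condition 2 holds for independent scores with bounded fourth moments. Gaussian predictors satisfy Conditions 2 and 3, with $\alpha=2$. Predictors whose finite score vectors are log-concave satisfy Condition 3 with $\alpha=1$, because an isotropic log-concave density on $\mathbb R^m$ is at most the $m$th power of a universal constant (Klartag and Lehec, 2025).

Fix a Gaussian law of infinite rank for $X$. Let $\mathcal E_k$ be the infimum, over $k$-fit procedures, of the supremum of $\|\hat q-q^*\|$ over all responses satisfying Condition 1. Let $K(\varepsilon)=\min\{k:\mathcal E_k\le\varepsilon\}$.

**Theorem 2.1.** *Let $X$ be Gaussian of infinite rank, and let $C_0$ be sufficiently large, depending on $\tau$. For all $k\ge2$,*

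$$\Big(\frac ck\Big)^k\le\mathcal E_k\le\Big(\frac{C\log k}{k}\Big)^k.$$

*Consequently, as $\varepsilon\to0$,*

$$K(\varepsilon)=\{1+o(1)\}\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

*If it is also known that $\|q^*\|\le\lambda$ for some $\lambda\in(0,1]$, the worst-case error is still at least $\lambda(c/k)^k$.*

**Remark 2.2.** The last statement concerns an initial value, namely zero, whose error is at most $\lambda$. It shows that no transformation gives a bound of order $\lambda^{k+1}$, or even $o(\lambda)$, for fixed $k$. In contrast, one fit recovers $q^*$ exactly if the error is independent of $X$; see Remark 3.1.

Now let $K_{\rm all}(\varepsilon)$ be the least $k$ for which some $k$-fit procedure satisfies $R(\hat q)-R^*\le\varepsilon E|Y|$ for every integrable response. The conditional quantile need not be linear here.

**Theorem 2.2.** *Let $\varepsilon$ be sufficiently small.*

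*(a) If $X$ is Gaussian of infinite rank, then $c\log(1/\varepsilon)\le K_{\rm all}(\varepsilon)\le C\log^4(1/\varepsilon)$.*

*(b) Fix a mean and a covariance of infinite rank. If the procedure must succeed for every equal mixture of two Gaussian processes having this overall mean and covariance, then it needs at least $c\varepsilon^{-1/2}$ fits.*

## 3. Specific surrogate procedures

### 3.1 Sign surrogates with refitting

If $q$ minimizes $R$ over a finite-dimensional space $V$, the optimality condition provides a variable $s\in\partial\rho_\tau(Y-q)$ that is orthogonal to $V$. It is a function of $Y$ and the variables in $V$. We call it the *sign surrogate* at $q$. Except at zero residuals, $s=\tau-I(Y\le q)$.

> **Algorithm 1.** Set $V_0=\mathrm{span}(1)$. For $j=0,1,\dots$:
>
> 1. Compute a minimizer $q_j$ of $R$ over $V_j$ and its sign surrogate $s_j$.
> 2. Set $V_{j+1}=V_j+\mathrm{span}(\Pi s_j)$.
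>
> After $k$ fits, return $q_k$.

The algorithm needs no initial value, density estimate or bandwidth. These are replaced by a quantile regression on the previous fitted values.

**Theorem 3.1.** *Under Conditions 1 and 2, $\|q_k-q^*\|\le(C/k)^{k/2}$ for all $k\ge1$.*

**Remark 3.1.** The rate is superlinear because, under Condition 2, heterogeneity changes the Hessian only by a Hilbert–Schmidt operator. Suppose further that $X$ is Gaussian and the error is independent of $X$. Then $E(s_0|X)$ is a function of $q^*$, so $\Pi s_0$ is a multiple of $q^*-Eq^*$, as in Brillinger (1983). If $q^*$ is not constant, the multiple is nonzero because $\langle s_0,q^*-q_0\rangle>0$. Hence $q_1=q^*$.

For the sample version, suppose that $Y$ and $d$ given linearly independent functionals of $X$, such as basis coefficients, are observed without error on $n$ independent subjects. Let $\mathcal Q_d$ be the span of these functionals and $1$, and let $a_d=\mathrm{dist}(q^*,\mathcal Q_d)$. Run Algorithm 1 under the empirical distribution, using ordinary least squares on the $d$ functionals, and call the result $\hat q_k$. Its error is evaluated at a new subject.

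**Theorem 3.2.** *Let $X$ be Gaussian and let Condition 1 hold. If $d/n\to0$ and $a_d\to0$, then, uniformly in $k\ge1$,*

$$\|\hat q_k-q^*\|\le(C/k)^{k/2}+O_p\big(\sqrt{d/n}+a_d\big).$$

*In particular, $\{1+o(1)\}\log n/\log\log n$ fits give the error $O_p(\sqrt{d/n}+a_d)$.*

### 3.2 Localized surrogates

To gain the remaining factor of two, we restrict the surrogate to the event where the conditional density at the quantile is nearly largest. Heterogeneity that slows the next step then forces this largest value to increase as more indices become known. The total increase is bounded by $C_0$.

> **Algorithm 2.** Run Algorithm 1 for $k_0$ fits, where $k_0$ is a sufficiently large constant. For $j=k_0,\dots,k-1$:
>
> 1. Let $Q_j$ be the conditional $\tau$th quantile of $Y$ given the variables in $V_j$. Let $f_j$ be the corresponding conditional density at $Q_j$.
> 2. Set $A_j=\{f_j>\operatorname{ess\,sup}f_j-2^{-j}\}$ and $s_j=I(A_j)\{\tau-I(Y\le Q_j)\}/P(A_j)$.
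> 3. Set $V_{j+1}=V_j+\mathrm{span}(\Pi s_j)$.
>
> Return a minimizer $\hat q$ of $R$ over $V_k$.

**Theorem 3.3.** *If $X$ is Gaussian and Condition 1 holds, then $\|\hat q-q^*\|\le(C\log k/k)^k$ for $k\ge2k_0$.*

The events $A_j$ can have very small probability. Algorithm 2 serves to identify the exact number of population fits, and we make no claim about its sample version.

### 3.3 Arbitrary errors

For $h\ge0$, define

$$\rho_{\tau,h}(x)=(\tau-\tfrac12)x+\tfrac12\max(|x|,h),\qquad R_h(q)=E\rho_{\tau,h}(Y-q).$$

Let $V\subset\mathcal Q$ be finite-dimensional and contain $1$. A *call* at $y\perp V$ minimizes $R_h$ over $y+V$. This gives a point $q$ and a surrogate $s\in\partial\rho_{\tau,h}(Y-q)$ orthogonal to $V$. The call then uses one fit to obtain $g=\Pi s/\|\Pi s\|$, with $g=0$ if $\Pi s=0$. Note that $g\perp V$.

Put $\delta=\tau_0\varepsilon/16$, $J=\lceil\log_2(1/\delta)\rceil$ and $\kappa=11C_0$. By Condition 3, there is an $L$ with $1\le L\le C\log^{1/\alpha}(1/\delta)$ such that

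$$E\{u^2I(|u|>L)\}\le\delta\quad\text{for every index }u\text{ of unit norm}. \tag{3.1}$$

Let $N=\lceil(160\kappa L)^2\rceil$ and $h_j=2^{-j}E|Y|/\tau_0$.

> **Algorithm 3.** Let $x_0$ be a constant minimizing $R_{h_0}$. For each stage $j=1,\dots,J$:
>
> 1. Set $h=h_j$, $\eta=h/L$, $r=80\kappa h$ and $V=\mathrm{span}(1,x_{j-1})$.
> 2. Perform $J$ rounds of the following steps.
>    - (a) Set $y=0$. Repeat $N$ times: call at $y$ and replace $y$ by $y+\eta g$. If the result is $y=0$, end the round.
>    - (b) Repeat at most $\lceil N\log(L/\delta)\rceil$ times: rescale $y$ to norm $r$ and call at $y$. Leave this loop if $\langle g,y\rangle>-\eta$, and otherwise replace $y$ by $y+\eta g$.
>    - (c) Replace $V$ by $V+\mathrm{span}(y)$.
> 3. Let $x_j$ be the point with the smallest $R_h$ among the calls of this stage.
>
> Return the point $\hat q$ with the smallest $R$ among $x_0,\dots,x_J$.

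Unless the stage has already succeeded, step (b) finds a direction in which the risk is nearly flat. The density bound in Condition 3 limits the number of such directions. Every auxiliary minimization has at most $J+1$ variables.

**Theorem 3.4.** *Let Condition 3 hold and let $\varepsilon\in(0,1/2)$. For every integrable response, Algorithm 3 uses at most $C\log^{3+2/\alpha}(1/\varepsilon)$ fits and satisfies $R(\hat q)-R^*\le\varepsilon E|Y|$.*

## 4. Concluding remarks

For Gaussian predictors and regular errors, heterogeneity raises the number of population fits from one to $\{1+o(1)\}\log(1/\varepsilon)/\log\log(1/\varepsilon)$. No transformation of the response avoids this increase.

Two gaps remain. The bounds on $\mathcal E_k^{1/k}$ differ by a factor $\log k$, which does not affect the leading term of $K(\varepsilon)$. The order of $K_{\rm all}(\varepsilon)$ is not determined between the two bounds in Theorem 2.2(a).

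The lower bounds concern deterministic procedures and slopes with no prescribed smoothness. The upper bounds require residual signs to be computable for each subject, so they do not cover sparse and noisy measurements of the predictor.

## Supplementary Material

### S1. Proofs of Theorems 3.1 and 3.2

Put $w=f(0|X)$ and $\psi(x)=\tau-F(-x|X)$. For any function $q$ of $X$, we have $E\{\tau-I(Y\le q)|X\}=\psi(q^*-q)$. Condition 1 gives

$$|\psi(x)|\le\min(C_0|x|,1),\quad|\psi(x)-wx|\le C_0x^2,\quad x\psi(x)\ge c\min(x^2,|x|). \tag{S.1}$$

Condition 2 implies $E\Delta^4\le C\|\Delta\|^4$ for $\Delta\in\mathcal Q$. Together with the Paley–Zygmund inequality, this gives

$$\langle\psi(\Delta),\Delta\rangle\ge c\|\Delta\|\min(\|\Delta\|,1),\qquad\|\psi(\Delta)-w\Delta\|\le C\|\Delta\|^2. \tag{S.2}$$

Let $u_0=1$, let $u_1,\dots,u_m\in\mathcal H$ be orthonormal, and put $a_{il}=E(wu_iu_l)$. Then

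$$\sum_{0\le i<l\le m}a_{il}^2\le C. \tag{S.3}$$

The terms with $i=0$ are covered by Bessel's inequality. For the sum over $1\le i<l$, the quadratic form has mean zero, so Condition 2 gives

$$\sum a_{il}^2=E\Big(w\sum a_{il}u_iu_l\Big)\le\|w\|\Big(C_0\sum a_{il}^2\Big)^{1/2}.$$

For a subspace $V_j$, write $P_j$ for the projection on it, $T_j=q^*-P_jq^*$ and $t_j=\|T_j\|\le1$.

**Lemma S1.** *Assume Conditions 1 and 2. Let $\mathcal Q'\subset\mathcal Q$ be a closed subspace, and let $\mathrm{span}(1)=V_0\subset V_1\subset\cdots\subset\mathcal Q'$ have dimensions increasing by at most one. Let $q_j\in V_j$, and let $G_j$ be the projection of $\psi(q^*-q_j)$ on $\mathcal Q'$. Suppose that, for all $j$,*

$$\|P_jG_j\|\le\nu,\qquad\mathrm{dist}(G_j,V_{j+1})\le\nu,\qquad\mathrm{dist}(q^*,\mathcal Q')\le\nu,$$

*where $\nu\ge0$ is below a sufficiently small constant. Then $\|q_k-q^*\|\le(C/k)^{k/2}+C\nu$ for $k\ge1$.*

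*Proof.* Write $\Delta_j=q^*-q_j$ and $\psi_j=\psi(\Delta_j)$. Since $\Delta_j=T_j+P_j\Delta_j$, (S.1) and (S.2) give

$$c\|\Delta_j\|\min(\|\Delta_j\|,1)\le\langle\psi_j,\Delta_j\rangle\le C\min(\|\Delta_j\|,1)t_j+\nu\|\Delta_j\|.$$

Considering $\|\Delta_j\|\le1$ and $\|\Delta_j\|>1$ separately, we obtain

$$t_j\le\|\Delta_j\|\le C(t_j+\nu). \tag{S.4}$$

This step uses only the first hypothesis. We may now assume that $t_k>C_1\nu$ for a large constant $C_1$, since otherwise (S.4) proves the lemma.

For $j\le k$, write the projection of $G_j$ on $V_{j+1}\ominus V_j$ as $\gamma_ju_{j+1}$, with $\|u_{j+1}\|=1$. The rest of $G_j$ has norm at most $2\nu$. Also $|\langle\psi_j-G_j,\Delta_j\rangle|\le C\nu t_j$ by the third hypothesis. Hence

$$ct_j^2\le\langle\psi_j,\Delta_j\rangle\le|\gamma_j|\,|\langle u_{j+1},T_j\rangle|+C\nu t_j.$$

Each factor in the product is at most $Ct_j$. For large $C_1$, each is therefore at least $ct_j$. In particular $V_{j+1}\ne V_j$, and $t_{j+1}\le\theta t_j$ for a constant $\theta<1$.

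For $j<k$, we have $|\langle\psi_{j+1},u_{j+2}\rangle|=|\gamma_{j+1}|\ge ct_{j+1}$ and $|\langle\psi_j,u_{j+2}\rangle|\le\nu$. By (S.2), $\psi_j-\psi_{j+1}$ is within $Ct_j^2$ of $w(q_{j+1}-q_j)$. The element $q_{j+1}-q_j$ lies in $V_{j+1}$ and has norm at most $Ct_j$. Thus

$$\frac{t_{j+1}}{t_j}\le C\Big(\sum_{i\le j+1}a_{i,j+2}^2\Big)^{1/2}+Ct_j.$$

By (S.3) and the geometric decay, $\sum_{j<k}(t_{j+1}/t_j)^2\le C$. The arithmetic–geometric mean inequality gives $t_k\le(C/k)^{k/2}$, and (S.4) completes the proof. ∎

Theorem 3.1 is the case $\mathcal Q'=\mathcal Q$ and $\nu=0$.

*Proof of Theorem 3.2.* Use coordinates in an orthonormal basis of $\mathcal Q'=\mathcal Q_d$ whose first element is $1$. Let $x_i\in\mathbb R^{d+1}$ be the values of this basis for subject $i$, and put $\hat\Sigma=n^{-1}\sum x_ix_i^T$. The standard bound for sub-Gaussian isotropic rows gives $E\|\hat\Sigma-I\|_{\rm op}\le C\sqrt{d/n}$ (Vershynin, 2018, Theorem 4.6.1). We claim that

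$$\sup_b\Big|\frac1n\sum_ix_i\{\tau-I(Y_i\le b^Tx_i)\}-E\big[x_1\{\tau-I(Y_1\le b^Tx_1)\}\big]\Big|=O_p(\sqrt{d/n}). \tag{S.5}$$

Symmetrize, condition on the data, and take the inner product with a unit vector $v$. The indicators form a VC class of dimension $O(d)$. Dudley's entropy bound therefore bounds the conditional mean of the supremum by $C(d\,v^T\hat\Sigma v/n)^{1/2}$. By the bounded differences inequality, the supremum is sub-Gaussian about its mean with variance proxy $Cv^T\hat\Sigma v/n$. Taking the maximum over a $1/2$-net of at most $5^{d+1}$ unit vectors proves (S.5).

Let $\hat G_j=n^{-1}\sum_ix_is_{ji}$, where $s_{ji}$ is the empirical sign surrogate. Since $Y$ has a conditional density, almost surely no fit has more than $d+1$ zero residuals. These contribute at most $\{(d+1)\|\hat\Sigma\|_{\rm op}/n\}^{1/2}$ to the norm of the difference between $\hat G_j$ and the average in (S.5). Hence $\sup_j|\hat G_j-G_j|=O_p(\sqrt{d/n})$.

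By construction, $\hat G_j\perp V_j$ and $\hat\Sigma^{-1}\hat G_j\in V_{j+1}$. Since $|G_j|\le1$, Lemma S1 applies with $\nu=O_p(\sqrt{d/n})+a_d$. ∎

### S2. Proof of Theorem 3.3

For the analysis, continue the algorithm indefinitely. We may assume that $t_k>0$. If some later $t_l$ vanishes, the spaces stop growing and the series below is finite. By Theorem 3.1, we can choose $k_0$ so that $t_j$ is below any required constant for $j\ge k_0$.

Let $\mathcal F_j$ be the $\sigma$-field generated by $V_j$, and write $E_j=E(\cdot|A_j)$. Indices orthogonal to $V_j$ are independent of $\mathcal F_j$, so their joint law is unchanged by conditioning on $A_j$.

*Step 1: the conditional quantile.* Write $Q_j=P_jq^*+c_j$. For real $a$,

$$P(Y\le P_jq^*+a\,|\,\mathcal F_j)=\tau-E\{\psi(T_j-a)|\mathcal F_j\}.$$

For $a>0$, splitting according to the sign of $T_j$ and using (S.1) bounds the last expectation above by $-c\min(a,1)+C_0t_j$. The case $a<0$ is symmetric. As $t_j$ is small, it follows that $|c_j|\le Ct_j$.

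Let $M_j=E(w|\mathcal F_j)$ and $m_j=\operatorname{ess\,sup}M_j$. The sequence $m_j$ is nondecreasing and bounded by $C_0$. Since $f_j=E\{f(c_j-T_j|X)|\mathcal F_j\}$, we have $|f_j-M_j|\le Ct_j$. Therefore, for $l\ge j$,

$$E_j(m_l-M_l)=m_l-E_jM_j\le m_l-m_j+Ct_j+2^{-j}. \tag{S.6}$$

*Step 2: geometric decay.* Put $\Delta_j=T_j-c_j$ and $g_j=\Pi s_j$. Since $E(s_j|\mathcal F_j)=0$, we have $g_j\perp V_j$. For any index $v\perp V_j$,

$$\langle g_j,v\rangle=E_j\{\psi(\Delta_j)v\}. \tag{S.7}$$

This gives $\|g_j\|\le Ct_j$. Moreover, $E_j\{\psi(\Delta_j)c_j\}=0$ and $P(|\Delta_j|\ge t_j/2\,|\,\mathcal F_j)\ge1/2$, so

$$\langle g_j,T_j\rangle=E_j\{\psi(\Delta_j)\Delta_j\}\ge ct_j^2.$$

Thus $t_{j+1}\le\theta t_j$ for a constant $\theta<1$. With $u_{j+1}=g_j/\|g_j\|$, we can write $T_j=\sum_{l>j}b_lu_l$, where $|b_l|\le t_{l-1}$.

*Step 3: summing the contraction ratios.* Write $\Delta_j=T_{j+1}+W_j$, where $W_j=b_{j+1}u_{j+1}-c_j$. The variable $W_j$ is $\mathcal F_{j+1}$-measurable, and $|W_j|\le Ct_j(1+|u_{j+1}|)$. Since $\langle g_j,T_{j+1}\rangle=0$, (S.7) and (S.1) give

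$$C_0^{-1}t_{j+1}^2\le E_j(wT_{j+1}^2)\le\sum_{l\ge j+2}|b_l|\,|E_j(wW_ju_l)|+Ct_j^2t_{j+1}. \tag{S.8}$$

For $l\ge j+2$, we have $E_j(W_ju_l)=0$, and hence

$$E_j(wW_ju_l)=-E_j\{(m_l-M_l)W_ju_l\}.$$

Here $0\le m_l-M_l\le C_0$. Truncating the sub-exponential variable $(1+|u_{j+1}|)|u_l|$ at $C\log k$ gives

$$|E_j(wW_ju_l)|\le Ct_j\{E_j(m_l-M_l)\log k+k^{-1}\}.$$

Substitute this bound and (S.6) in (S.8), and use $|b_l|\le\theta^{l-j-2}t_{j+1}$. The result is

$$\frac{t_{j+1}}{t_j}\le C\log k\Big\{\sum_{i\ge2}\theta^{i-2}(m_{j+i}-m_j)+t_j+2^{-j}\Big\}+\frac Ck.$$

Since $\sum_j(m_{j+i}-m_j)\le iC_0$, the ratios for $k_0\le j<k$ have sum at most $C\log k$. For $k\ge2k_0$, the arithmetic–geometric mean inequality gives $t_k\le(C\log k/k)^{k-k_0}$. Enlarging $C$ replaces the exponent by $k$. Finally, apply (S.4) with $\nu=0$. ∎

### S3. Proof of Theorem 3.4

Rescale so that $E|Y|=1$. By (3.1), $\|v\|\le2LE|v|$ for $v\in\mathcal H$. Hence $R_h$ is coercive, as well as convex and continuous, and it attains its minimum on $\mathcal Q$.

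Put $D_h=R_h-R^*\ge0$ and $\mu(h)=\min_{\mathcal Q}D_h$. Both are nondecreasing in $h$. The function $\mu$ is convex, because $R_h(q)$ is jointly convex in $(q,h)$. Also $\mu(0)=0$ and $\mu(h)\le h/2$. In particular, $\mu(20h)\ge5\mu(4h)$.

**Lemma S2.** *(a) If $q\in\mathcal Q$, $v\in\mathcal H$ and $\|v\|\le h/L$, then $D_h(q+v)\le2D_{2h}(q)+\delta h$.*

*(b) Let $q_0,\dots,q_J\in\mathcal Q$ and $W_i=q_i-q_{i-1}$. If each $W_i$ is at distance at least $r=80\kappa h$ from $\mathrm{span}(1,W_1,\dots,W_{i-1})$, then $\max_iD_0(q_i)\ge\mu(20h)-10\delta h$.*

*Proof.* (a) For real $x$ and $v$,

$$\rho_{\tau,h}(x+v)+\rho_{\tau,h}(x-v)\le2\rho_{\tau,h+|v|}(x)\le2\rho_{\tau,2h}(x)+(|v|-h)_+.$$

Take expectations. Then use $D_h(q-v)\ge0$ and the bound $E(|v|-h)_+\le\delta h$, which follows from (3.1).

(b) By Gram–Schmidt, $(W_1,\dots,W_J)/r$ is an affine image of $J$ orthonormal indices under a triangular matrix with diagonal entries at least one. Its density is therefore at most $C_0^J$, and

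$$P\Big(\sum_i|W_i|\le rJ/\kappa\Big)\le C_0^J\frac{(2J/\kappa)^J}{J!}\le2^{-J}\le\delta.$$

Outside this event, the average of the $|Y-q_i|$ is at least $(4J)^{-1}\sum|W_i|\ge20h$. It is always at least $|Y-\bar q|$, where $\bar q$ is the average of the $q_i$. Thus the average of the $R(q_i)$ is at least $R_{20h}(\bar q)-10\delta h$. ∎

Consider the statement

$$D_{h_j}(x_j)\le2\mu(2h_j)+\delta h_j. \tag{S.9}$$

Since $\min_x\rho_{\tau,h}(x)=\tau_0h$, we have $R_{h_0}(x_0)\le2\le\min R_{2h_0}$. So (S.9) holds for $j=0$. If it holds for $j=J$, then $D_0(x_J)\le3h_J\le\varepsilon$, as required.

Otherwise, let $j$ be the first stage at which (S.9) fails. Write $h=h_j$ and $x=x_{j-1}$, so that $D_{2h}(x)\le2\mu(4h)+2\delta h$. We show that $x$ is already accurate enough.

Let $z$ minimize $R_{2h}$. From $R(z)\le R_{h_0}(x_0)\le2$, we get $E|z|\le3h_0$ and $\|\Pi z\|\le12Lh_0$. As $h\ge\delta h_0/2$, this gives $\|\Pi z\|/r\le L/\delta$.

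Every call in this stage has $D_h(q)>2\mu(2h)+\delta h$, and hence $\Pi s\ne0$. The subgradient inequality is

$$R_h(q')\ge R_h(q)-\|\Pi s\|\langle g,q'-y\rangle,\qquad q'\in\mathcal Q.$$

Apply it with $q'=z-\eta g$ and with $q'=x-\eta g$, and use Lemma S2(a). Since $g\perp x$, we obtain

$$\langle g,z-y\rangle>\eta, \tag{S.10}$$

$$\langle g,y\rangle>-\eta\quad\Longrightarrow\quad D_h(q)\le4\mu(4h)+5\delta h. \tag{S.11}$$

By (S.10), replacing $y$ by $y+\eta g$ increases $\Psi(y)=\langle y,z\rangle-\|y\|^2/2$ by at least $\eta^2/2$. After step (a), we therefore have $y\ne0$ and

$$\langle y,z\rangle\ge(N\eta^2+\|y\|^2)/2\ge\sqrt N\eta\|y\|\ge2r\|y\|.$$

So the quantity $a=\langle y,z\rangle/r^2$ is at least $2$ after the first rescaling.

Suppose that a call in step (b) does not end the loop. Then $y'=y+\eta g$ satisfies $0<\|y'\|^2\le r^2-\eta^2$, so $\sigma=r/\|y'\|\ge\exp\{\eta^2/(2r^2)\}$. Since $\Psi(y')\ge\Psi(y)$, the next value of $a$ satisfies

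$$a'\ge\sigma(a-\tfrac12)+\frac1{2\sigma}\ge1+\sigma(a-1).$$

But $a\le\|\Pi z\|/r\le L/\delta$ throughout. Hence there are at most $2(r/\eta)^2\log(L/\delta)\le(N/2)\log(L/\delta)$ such calls, and every round ends with a call to which (S.11) applies.

Let $q_1,\dots,q_J$ be the points from these final calls, and put $q_0=x$. The space $V$ of round $i$ contains $1,q_0,\dots,q_{i-1}$, and $q_i$ is at distance $r$ from it. Lemma S2(b) and (S.11) now give

$$5\mu(4h)-10\delta h\le4\mu(4h)+5\delta h.$$

Thus $\mu(4h)\le15\delta h$, and $D_0(x)\le32\delta h\le16\delta h_0=\varepsilon$.

The number of fits is at most $J^2\{N+\lceil N\log(L/\delta)\rceil\}$, which has the stated order. ∎

### S4. Proof of Theorem 2.1

The upper bound is Theorem 3.3. For $k<2k_0$, return zero and enlarge $C$. The two bounds together give $\log(1/\mathcal E_k)\sim k\log k$, which yields the formula for $K(\varepsilon)$. It remains to prove the lower bound.

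Call $(Y,\zeta_1,\dots,\zeta_N)$ a *chain* if the $\zeta_l$ are centered and orthonormal and

$$E(\zeta_l\,|\,Y,\zeta_1,\dots,\zeta_{l-2})=0,\qquad2\le l\le N. \tag{S.12}$$

Let $G$ be a sequence of independent standard normal variables, independent of the chain. Given finitely supported orthonormal vectors $e_1,\dots,e_N\in\ell^2$, define the scores of $X$ by

$$\xi=G+\sum_{l=1}^N(\zeta_l-e_l^TG)e_l. \tag{S.13}$$

Then $X$ has the prescribed mean and covariance, and $\zeta_l$ is the index with coefficient vector $e_l$. If $\zeta$ is standard normal, $X$ has the prescribed Gaussian law.

**Lemma S3.** *For any chain and any $k$-fit procedure with $k<N$, the $e_l$ can be chosen so that $\hat q$ is orthogonal to $\zeta_{k+1},\dots,\zeta_N$.*

*Proof.* We choose $e_j$ at the $j$th fit. After $j$ fits, call an orthonormal completion $(e_{j+1},\dots,e_N)$ admissible if it is orthogonal to all listed coefficient vectors. Finitely supported admissible completions exist, because there are only finitely many linear constraints. We show by induction that everything the procedure has seen is the same for all of them.

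Each listed index is a combination of $\zeta_1,\dots,\zeta_j$ plus a variable $v^TG$, with $v$ orthogonal to every $e_l$. The joint law of $Y$ and the list therefore does not depend on the completion. Adding a chosen index only shrinks the admissible set.

At the next fit, fix an admissible $e_{j+1}$. The surrogate $s$ is a function of $Y,\zeta_1,\dots,\zeta_j$ and the variables $v^TG$. By (S.12), it is uncorrelated with $\zeta_l$ for $l\ge j+2$. It is independent of every index orthogonal to both the list and the $\zeta_l$. Thus $\Pi s$ lies in the span of the list and $\zeta_1,\dots,\zeta_{j+1}$, with coefficients that do not depend on $e_{j+2},\dots,e_N$. This holds for all surrogates simultaneously, and it completes the induction.

The procedure makes at most $B+k$ additions to its list. When it stops, choose an admissible completion that is also orthogonal to its output. ∎

We now construct a Gaussian chain satisfying Condition 1. Let $N=k+1$, and let the $\zeta_l$ be independent standard normal variables. For a small constant $c_1\le1/2$, put

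$$\theta=c_1/N,\qquad\beta_l=\lambda\theta^l,\qquad S_l=\sum_{i\le l}\beta_i\zeta_i,\qquad q^*=S_N.$$

Then $\sum_l\beta_l\le\lambda/N$, so $\|q^*\|\le\lambda$.

Let $f_0$ be the density proportional to $(1+x^2)^{-2}$, shifted so that its distribution function satisfies $F_0(0)=\tau$. With $\omega_m(x)=(1+|x|)^{-4-m}$, we have, for $m=0,1,2$,

$$f_0\ge c\omega_0,\qquad|f_0^{(m)}|\le C\omega_m,\qquad\omega_m(x+a)\le(1+|a|)^6\omega_m(x). \tag{S.14}$$

For $2\le j\le N$, put

$$U_j=\mathrm{sign}(\zeta_{j-1})\,\mathrm{sign}(\zeta_j)\prod_{i\ge j-1}I(|\zeta_i|\le N).$$

We seek functions $b_j=b_j(y,\zeta_1,\dots,\zeta_{j-2})$ such that

$$H(y|\zeta)=F_0(y-q^*)+(y-q^*)\sum_{j=2}^Nb_jU_j \tag{S.15}$$

is the conditional distribution function of a chain. For any choice of the $b_j$, we have $H(q^*|\zeta)=\tau$.

Write $E^{(l)}=E(\cdot|\zeta_1,\dots,\zeta_{l-2})$. Condition (S.12) says that $E^{(l)}\{\zeta_lH(y|\zeta)\}=0$ for all $y$. Gaussian integration by parts gives

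$$E^{(l)}\{\zeta_lF_0(y-q^*)\}=-\beta_lE^{(l)}f_0(y-q^*).$$

Let $\gamma_j=E(\zeta_{j-1}\zeta_jU_j)$. Then $c\le\gamma_j\le1$, because $P(|\zeta_1|\le N)^N\ge1/2$. The function $U_j$ is odd in each of $\zeta_{j-1}$ and $\zeta_j$, even in every later coordinate, and free of the earlier ones. These symmetries give

$$E^{(l)}\{\zeta_l(y-q^*)b_jU_j\}=\begin{cases}-\beta_lb_jE^{(l)}(\zeta_l^2U_j),&j\le l-2,\\-\beta_{l-1}\gamma_lb_l,&j=l,\\-\beta_{l+1}\gamma_{l+1}E^{(l)}b_{l+1},&j=l+1,\\0,&\text{otherwise}.\end{cases}$$

It therefore suffices to solve

$$b_l=-\frac{\theta}{\gamma_l}\Big\{E^{(l)}f_0(y-q^*)+\sum_{j\le l-2}b_jE^{(l)}(\zeta_l^2U_j)+\theta\gamma_{l+1}E^{(l)}b_{l+1}\Big\} \tag{S.16}$$

for $2\le l\le N$, with the last term omitted when $l=N$.

Consider the Banach space of Borel families $b=(b_2,\dots,b_N)$ that are twice continuously differentiable in $y$ and have finite norm

$$\|b\|_*=\max_l\max_{m\le2}\sup_{y,\zeta}\frac{|\partial_y^mb_l|}{\omega_m(y-S_{l-2})}.$$

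For $j\le l-2$, the factor $E^{(l)}(\zeta_l^2U_j)$ has absolute value at most one, and it vanishes unless $|S_{l-2}-S_{j-2}|\le1$. By (S.14), the right side of (S.16) is an affine map whose constant part has norm at most $C\theta$ and whose linear part has norm at most $CN\theta=Cc_1$. For small $c_1$ it is a contraction. Its fixed point satisfies $\|b\|_*\le C\theta$.

If $U_j\ne0$, then $|q^*-S_{j-2}|\le1$. Hence, for $m=0,1,2$, the $m$th derivative in $y$ of the second term in (S.15) is bounded in absolute value by $Cc_1(1+|y-q^*|)^{-3-m}$. For small $c_1$, it follows that $H(\cdot|\zeta)$ is a distribution function. Its density lies between $\frac12f_0(y-q^*)$ and $\frac32f_0(y-q^*)$ and has a bounded derivative. All constants in this construction depend only on $\tau$.

The resulting $Y$ is square integrable, satisfies Condition 1 for large $C_0$, and forms a chain with $\zeta$. Lemma S3 gives

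$$\|\hat q-q^*\|\ge\beta_{k+1}=\lambda\{c_1/(k+1)\}^{k+1}\ge\lambda(c/k)^k.\qquad∎$$

### S5. Proof of Theorem 2.2

The upper bound in (a) is Theorem 3.4 with $\alpha=2$.

For the lower bounds, let $N=2k+1$. Let $A$ be the $N\times N$ tridiagonal matrix with diagonal entries $1/2$ and adjacent entries $-1/4$. Then $0\prec A\prec I$ and $\det A=(N+1)4^{-N}$. Give $\zeta$ the law $p\,\mathcal N(0,A)+(1-p)\Lambda$, chosen as follows.

- For (a), take $p=2^{-N}$ and define $\Lambda$ so that the mixture is $\mathcal N(0,I)$. This is possible because the density of $\mathcal N(0,A)$ is at most $(\det A)^{-1/2}\le2^N$ times the standard normal density.
- For (b), take $p=1/2$ and $\Lambda=\mathcal N(0,2I-A)$. Then (S.13) defines an equal mixture of two Gaussian processes.

In both cases $\zeta$ has identity covariance. Put $b_j=1-j/(N+1)$ and $q^\circ=b^T\zeta$. On the first mixture component, let $Y=q^\circ$. On the second, let $Y$ be independent of $\zeta$, equal to $-M$ with probability $\tau$ and to $M$ otherwise, where $M=3N^{3/2}/(p\tau_0)$. Then $E|Y|\le M$.

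This is a chain. Indeed, $(Ab)_l=0$ for $l\ge2$, so on the first component $\zeta_l$ is independent of $(Y,\zeta_1,\dots,\zeta_{l-2})$. The measure $\Lambda$ is a signed combination of centered Gaussian laws with tridiagonal covariances. On the second component, $\zeta_l$ is therefore uncorrelated with every bounded function of $(Y,\zeta_1,\dots,\zeta_{l-2})$.

Choose the directions by Lemma S3, and let $x_j$ be the coefficient of $\zeta_j$ in $q^\circ-\hat q$. Then $x_j=b_j$ for $j>k$. With $x_0=x_{N+1}=0$,

$$x^TAx=\frac14\sum_{j=0}^N(x_j-x_{j+1})^2\ge\frac{k+1}{4(N+1)^2}\ge\frac1{16N}.$$

On the first component, $Y-\hat q$ is Gaussian with at least this variance. Its mean absolute value is thus at least $1/(6\sqrt N)$.

On the second component, the conditional risk of a fitted value $q$ is minimal throughout $[-M,M]$. It exceeds this minimum by at most $(|q|-M)_+\le q^2/(4M)$. Since $\|q^\circ\|^2\le N$,

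$$R(\hat q)-R^*\ge R(\hat q)-R(q^\circ)\ge\frac{p\tau_0}{6\sqrt N}-\frac N{4M}=\frac{p\tau_0}{12\sqrt N}\ge\frac{p^2\tau_0^2}{36N^2}E|Y|.$$

Substituting $p=2^{-N}$ proves the lower bound in (a), and substituting $p=1/2$ proves (b). ∎

## References

Abbe, E., E. Boix-Adserà, and T. Misiakiewicz (2022). The merged-staircase property: a necessary and nearly sufficient condition for SGD learning of sparse functions on two-layer neural networks. In *Proceedings of the 35th Conference on Learning Theory*.

Blum, A., A. Frieze, R. Kannan, and S. Vempala (1998). A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica 22*, 35–52.

Brillinger, D. R. (1983). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*, pp. 97–114. Wadsworth.

Cardot, H., C. Crambes, and P. Sarda (2005). Quantile regression when the covariates are functions. *J. Nonparametr. Stat. 17*, 841–856.

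Chen, X., W. Liu, X. Mao, and Z. Yang (2020). Distributed high-dimensional regression under a quantile loss function. *J. Mach. Learn. Res. 21*, 1–43.

Cohen, M. B., Y. T. Lee, G. Miller, J. Pachocki, and A. Sidford (2016). Geometric median in nearly linear time. In *Proceedings of the 48th ACM Symposium on Theory of Computing*, pp. 9–21.

Dodge, Y. and J. Whittaker (2009). Partial quantile regression. *Metrika 70*, 35–57.

Dunagan, J. and S. Vempala (2008). A simple polynomial-time rescaling algorithm for solving linear programs. *Math. Program. 114*, 101–114.

Ene, A. and A. Vladu (2019). Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares. arXiv:1902.06391.

Heng, Q., H. Zhou, and K. Lange (2025). Tactics for improving least squares estimation. arXiv:2501.02475.

Kato, K. (2012). Estimation in functional linear quantile regression. *Ann. Statist. 40*, 3108–3136.

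Klartag, B. and J. Lehec (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal. 35*.

Nemirovski, A. S. and D. B. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

Shen, Y., J. Li, J.-F. Cai, and D. Xia (2023). Computationally efficient and statistically optimal robust high-dimensional linear regression. arXiv:2305.06199.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, C. and Z. Shen (2024). Distributed high-dimensional quantile regression: estimation efficiency and support recovery. arXiv:2405.07552.

Winther, R. (1980). Some superlinear convergence results for the conjugate gradient method. *SIAM J. Numer. Anal. 17*, 14–17.

Yao, F., H.-G. Müller, and J.-L. Wang (2005). Functional linear regression analysis for longitudinal data. *Ann. Statist. 33*, 2873–2903.

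Yu, D., L. Kong, and I. Mizera (2016). Partial functional linear quantile regression for neuroimaging data analysis. *Neurocomputing 195*, 74–87.

Zhou, X., T. Lai, and L. Kong (2025). Functional linear operator quantile regression for sparse longitudinal data. *Statistica Sinica*, preprint SS-2023-0415, doi:10.5705/ss.202023.0415.
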